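# A certified computation method for the range of Bayes actions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global robustness; Class of utility functions; Optimal decisions; Discretization; Linear programming; Rates of convergence

**Abstract.** We study the Bayes actions of a concave utility, or of a utility unimodal about 0, that is known only through bounds on finitely many values and possibly on its slope. The consequence of a decision $d\in[0,1]$ is $d-Y$, where $Y$ has support $[0,1]$. For almost every choice of the bounds, piecewise linear discretization recovers the whole set of Bayes actions, without any uniqueness assumption. Examples show that exceptional bounds exist. When $Y$ has a Lipschitz density on $\mathbb R$, a deterministic algorithm gives guaranteed enclosures of the lowest Bayes action. For almost every choice of the bounds, and provided that this action is not 0, it reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ linear programs of size $O(1/\varepsilon)$. The largest action is treated symmetrically. We also solve the dam example of Abraham (2009) exactly.

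## 1. Introduction

A decision maker who sets a dose, a harvest or the size of a structure can seldom state a utility function exactly. Elicitation gives intervals for a few of its values and some information on its shape. A robust analysis then reports the decisions that are optimal for at least one compatible utility. General accounts are given in [2,3].

**Example 1.** A dam of height $d\in[0,1]$ is to be built against a peak water level $Y\in[0,1]$ with predictive distribution $\mu$. The consequence is $d-Y$, and negative consequences are floods. This example is taken from Abraham [1].

For a continuous utility $u$ on $[-1,1]$, put
$$u^\mu(d)=\int u(d-y)\,\mu(dy),\qquad M(u)=\operatorname*{argmax}_{d\in[0,1]}u^\mu(d).$$
The set of Bayes actions of a class $\mathcal U$ and its two ends are
$$A(\mathcal U)=\bigcup_{u\in\mathcal U}M(u),\qquad \underline d(\mathcal U)=\inf A(\mathcal U),\qquad \overline d(\mathcal U)=\sup A(\mathcal U).$$

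The closest work is [1]. There $\mathcal U$ is replaced by a class $\mathcal U_j$ of piecewise linear functions of mesh $1/j$, which is explored by simulated annealing. The annealing converges in probability for fixed $j$, with no rate. Proposition 2 of [1] shows that a Bayes action can be approximated from $\mathcal U_j$ if it is the *unique* maximizer for some utility. It is suggested there that every Bayes action is usually a limit of unique ones, but this is left open. Thus [1] does not establish that $\underline d(\mathcal U_j)\to\underline d(\mathcal U)$, and it does not bound the error of the computed range.

Other work concerns different classes or different quantities. For bands on the derivative of the loss, the extreme actions come from two explicit losses [4]. Convex losses are studied in [5]. For finitely many alternatives, optimality under partial information is a classical subject [6], and it can be tested by linear programming [7,8]. Troffaes [9] studies finite approximations in terms of nearly optimal decisions. Preference robust optimization [10] uses piecewise linear utilities with error bounds [11], but it seeks a maximin decision. We know of no convergence rate or convergent two-sided enclosure for the range under the constraints of [1].

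We assume that $\mu$ has support $[0,1]$ and that the shape constraint satisfies a closure condition, which holds for concavity and for unimodality about 0. We call the list of elicited bounds a *table*. The results are as follows.

- For almost every table, every Bayes action is a limit of unique ones, and $A(\mathcal U_j)\to A(\mathcal U)$ in Hausdorff distance. Both assertions fail for some tables. This answers the question of [1].
- Under a regularity condition on the density, linear programs give bounds on $\underline d(\mathcal U)$ that are valid for every table. For a Lipschitz density and almost every table with $\underline d(\mathcal U)>0$, their gap decreases geometrically in the number of programs. In that case $\underline d(\mathcal U_j)-\underline d(\mathcal U)=O(1/j)$, and this order cannot be improved.
- For a strictly log-concave density and unimodal utilities with a unique mode at 0 and no slope bound, no discretization is needed, whatever the table. In Example 1 the range runs from $0.19328\ldots$ to $1$, whereas the approximation reported in [1] is $[0.2408,0.6624]$.

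Several tools are borrowed. We perturb utilities by quantile losses, whose role in Bayesian robustness is studied in [12]. Moving a maximizer by a monotone perturbation is the basic device of comparative statics [13]. Discarding intervals by a modulus of continuity comes from global optimization [14]. Obtaining estimates at almost every parameter from monotonicity is Struwe's trick [15]. The log-concave case rests on the unimodality property found by Ibragimov [16].

Section 2 describes the class. Section 3 treats the discretization and Section 4 the algorithms. Proofs are in Section 5, and Section 6 discusses the limits of the results.

## 2. Construction of the class of utility functions

Let $-1=r_1<\dots<r_K=1$ be multiples of $1/j_0$, one of which is 0. Two of these knots fix the utility scale:
$$u(r_\flat)=0,\qquad u(r_\sharp)=1. \tag{2.1}$$
A table consists of bounds $a_k,b_k$ at the other knots and a slope bound $B\le\infty$. Let $\mathcal S$ be a set of continuous functions describing the shape. For $\tau\in\mathbb R$, let $\mathcal U^\tau$ be the set of $u\in\mathcal S$ that satisfy (2.1) and
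$$a_k-\tau\le u(r_k)\le b_k+\tau\quad(r_k\ne r_\flat,r_\sharp),\qquad \operatorname{Lip}(u)\le B+\tau. \tag{2.2}$$
We say that the table has been *widened* by $\tau$. The class of interest is $\mathcal U=\mathcal U^0$, and we write $\underline d=\underline d(\mathcal U)$ and $\overline d=\overline d(\mathcal U)$.

Throughout, $j$ is a multiple of $j_0$, and $u_j$ is the piecewise linear interpolant of $u$ at the points $l/j$. Put $\mathcal U_j=\{u\in\mathcal U:u=u_j\}$. For $0\le\alpha\le1$, let
$$w_\alpha(r)=\alpha r-\max(r,0),$$
which is the opposite of a quantile loss. We use the following assumptions.

**(H1)** $\mathcal U$ is nonempty. If $u\in\mathcal S$, then $u_j\in\mathcal S$, and $pu+q+\varepsilon w_\alpha\in\mathcal S$ for all $p>0$, $q\in\mathbb R$, $\varepsilon\ge0$ and $\alpha\in[0,1]$.

**(H2)** The support of $\mu$ is $[0,1]$.

The closure conditions in H1 hold for the set of all continuous functions and for the concave ones. They also hold for

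- $\mathcal S_0$, the continuous functions that are nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$;
- $\mathcal S_1$, the members of $\mathcal S_0$ whose only maximizer is 0.

Under H1, $u\in\mathcal U$ implies $u_j\in\mathcal U_j$. Under H2, the distribution function $\Phi$ of $\mu$ is strictly increasing on $[0,1]$.

**Example 1 (Cont.).** As in [1], take $\mathcal S=\mathcal S_1$, $B=\infty$, $r_\flat=-1$, $r_\sharp=0$ and the bounds of Table 1. The distribution $\mu$ is Beta(5,7), with density $2310\,y^4(1-y)^6$.

*Table 1. Bounds on $u(r_k)$ in Example 1.*

| $r_k$ | −1 | −0.5 | −0.25 | 0 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| $a_k$ | 0 | 0.1 | 0.6 | 1 | 0.6 | 0.4 |
| $b_k$ | 0 | 0.3 | 0.9 | 1 | 0.8 | 0.6 |

Call a table *stable* if $\mathcal U^{-\tau}\neq\emptyset$ for some $\tau>0$ and the Hausdorff distance between $A(\mathcal U^{-\tau})$ and $A(\mathcal U^\tau)$ tends to 0 as $\tau\downarrow0$. Call it *regular* if, in addition,
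$$\underline d(\mathcal U^{-\tau})-\underline d(\mathcal U^\tau)=O(\tau),\qquad \overline d(\mathcal U^{\tau})-\overline d(\mathcal U^{-\tau})=O(\tau).$$
Both properties are generic, whatever $\mu$ may be.

**Proposition 2.** *Fix a table and consider the $\tau$ for which $\mathcal U^\tau\ne\emptyset$. The table widened by $\tau$ is stable for all but countably many of them, and regular for almost all of them. Moreover, Lebesgue-almost every table with a nonempty class is regular.*

Lebesgue measure refers to the entries $a_k,b_k$ in (2.2), together with $B$ when it is finite.

## 3. The discretization method

The next result removes the uniqueness hypothesis from Proposition 2 of [1]. It covers the entire set of Bayes actions, which need not be an interval, and it does not require a density.

**Proposition 3.** *Assume H1 and H2.*

*(i) If $u\in\mathcal U^{-\tau}$ for some $\tau>0$, then for every $d\in M(u)$ there is $\tilde u\in\mathcal U$ with $M(\tilde u)=\{d\}$.*

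*(ii) If the table is stable, the actions that are unique maximizers for some member of $\mathcal U$ are dense in $A(\mathcal U)$, and $A(\mathcal U_j)\to A(\mathcal U)$ in Hausdorff distance. In particular, $\underline d(\mathcal U_j)\to\underline d$ and $\overline d(\mathcal U_j)\to\overline d$.*

Some tables do have to be excluded.

**Proposition 4.** *Each of the following occurs under H1 and H2 with $\mathcal S=\mathcal S_0$.*

*(i) $\mathcal U^{-\tau}\ne\emptyset$ for small $\tau>0$ and $1/4\in A(\mathcal U)$, but every unique Bayes action is at least $1/2$.*

*(ii) $B<\infty$, $\mu$ has a $C^\infty$ density and $\underline d<1/4$, but $\underline d(\mathcal U_j)\ge1/2$ for all $j$.*

For error bounds we need some regularity. Let $V$ be the supremum of the total variations of the members of $\mathcal U$. It is finite for the concave and unimodal shapes, since $-1,0,1$ are knots.

**(H3)** $\mu$ has a density $\phi$, extended by 0 outside $[0,1]$, and either (a) $\phi$ is continuous on $\mathbb R$ and $V<\infty$, or (b) $B<\infty$.

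Case (b) is the Lipschitz assumption of [1], here with an arbitrary density. Put
$$\omega(h)=V\sup_{|s|\le h}\|\phi(\cdot+s)-\phi\|_\infty\ \text{ in case (a)},\qquad \omega(h)=2B\sup_{|s|\le h}\|\phi(\cdot+s)-\phi\|_1\ \text{ in case (b)}.$$
In both cases $\omega(h)\to0$ as $h\downarrow0$. Fix known numbers $\omega_j\ge\max\{\omega(1/j),1/j\}$ that tend to 0. One can take $\omega_j=O(1/j)$ if $\phi$ is Lipschitz in case (a), or of bounded variation in case (b).

## 4. Optimization by linear programming

We describe the computation of $\underline d$. Replacing $u(r)$, $Y$ and $d$ by $u(-r)$, $1-Y$ and $1-d$ exchanges the two ends. It preserves our assumptions because $w_\alpha(-r)=w_{1-\alpha}(r)$.

For $0\le d<1$, define
$$\sigma_u(d)=\sup_{d<t\le1}\frac{u^\mu(t)-u^\mu(d)}{t-d},\qquad g(d)=\inf_{u\in\mathcal U}\sigma_u(d).$$
If $d\in M(u)$, then $\sigma_u(d)\le0$. If $\sigma_u(d)\le0$, then $\min M(u)\le d$. These implications concern global maximizers, so $u^\mu$ may have many modes.

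Let $G_j=\{0,1/j,\dots,1\}$. For $d\in G_j\setminus\{1\}$, put
$$g_j(d)=\inf_{u\in\mathcal U_j}\ \max_{t\in G_j,\ t>d}\frac{u^\mu(t)-u^\mu(d)}{t-d}. \tag{4.1}$$
For $u\in\mathcal U_j$ we have exactly
$$u^\mu(i/j)=\sum_{l=0}^j m_l\,u\Big(\frac{i-l}{j}\Big),\qquad m_l=\int\max(1-|jy-l|,0)\,\mu(dy).$$
The next assumption holds for all the shapes listed in Section 2.

**(H4)** $\mathcal U_j$ is described by $O(j)$ linear inequalities, strict or not, in the values $u(l/j)$.

Since $\mathcal U_j\ne\emptyset$, relaxing the strict inequalities does not change the infimum. Thus (4.1) is a linear program of *size* $O(j)$, meaning that it has $O(j)$ variables and constraints.

The algorithm starts from $\ell=0$. For $j=j_0,2j_0,4j_0,\dots$, it performs two steps.

1. Scan $G_j$ upwards from $\ell$. Let $\ell_j$ be the first point $d$ such that $d=1$ or $g_j(d)\le2\omega_j$. Set $\ell=\ell_j$.
2. Scan $G_j$ upwards from $\ell_j$. Let $h_j$ be the first point $d$ such that $d=1$ or $g_j(d)<-\omega_j$.

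Our main result is the following.

**Proposition 5.** *Assume H1–H4.*

*(i) For every table and at every stage, $\ell_j\le\underline d\le\underline d(\mathcal U_j)\le h_j$.*

*(ii) If $B<\infty$ and $\mathcal S$ is closed under uniform limits, then $\ell_j\to\underline d$ for every table.*

*(iii) If the table is stable, then $\ell_j\to\underline d$ and $h_j\to\underline d$.*

*(iv) If the table is regular, then $\underline d-\ell_j=O(\omega_j)$. If also $\underline d>0$, then $h_j-\ell_j=O(\omega_j)$.*

*(v) If the table is regular, $\underline d>0$ and $\omega_j=O(1/j)$, then $h_j-\ell_j\le\varepsilon$ is reached after $O(\log(1/\varepsilon))$ linear programs, each of size $O(1/\varepsilon)$.*

The constants depend on the class and on $\mu$. The user need not know them, or know whether the table is regular, because (i) certifies the output. Part (ii) applies even to the example of Proposition 4(ii), where exact optimization over $\mathcal U_j$ fails for every $j$.

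For smoother densities the programs can be made smaller.

**Proposition 6.** *Assume H1 and H2, with $\mathcal S=\mathcal S_0$ or $\mathcal S_1$ and $B=\infty$. Suppose that $\mu$ has a density $\phi$ whose derivative is $L_2$-Lipschitz on $\mathbb R$. For each $d<1$ and each multiple $n$ of $j_0$, a linear program of size $O(n)$ gives $g(d)$ to within $VL_2/(8n^2)$. With these programs in place of (4.1), Proposition 5 holds with the term $\underline d(\mathcal U_j)$ omitted from (i) and with size $O(\varepsilon^{-1/2})$ in (v).*

Under strict log-concavity, the size does not depend on $\varepsilon$ at all. Let $P$ be the polytope of vectors $x=(x_1,\dots,x_K)$ of values at the knots that satisfy (2.1) and the bounds $a_k,b_k$, and that are nondecreasing up to the knot 0 and nonincreasing after it. Let $c_k(d)$ be the infimum of $\phi(d-r)$ over $r\in(r_k,r_{k+1})$ when $r_{k+1}\le0$, and the supremum otherwise. Set
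$$\underline m(d)=\min_{x\in P}\sum_{k=1}^{K-1}c_k(d)(x_{k+1}-x_k). \tag{4.2}$$
Define $\overline m(d)$ in the same way, with a maximum over $P$ and with infimum and supremum exchanged.

**Proposition 7.** *Let $\mathcal S=\mathcal S_1$, $B=\infty$ and $\mathcal U\ne\emptyset$. Suppose that $\mu$ has a density $\phi$ that is positive and strictly log-concave on $(0,1)$ and zero elsewhere. Then, for $0<d<1$,*
$$\underline d<d\iff\underline m(d)<0,\qquad \overline d>d\iff\overline m(d)>0.$$
*Hence bisection locates either end to within $2^{-n}$ using $n$ linear programs in $K$ variables, for every table.*

**Example 1 (Cont.).** Here (4.2) can be solved by hand.

**Proposition 8.** *In Example 1, $\overline d=1$, and $\underline d$ is the unique root in $(0.19,0.2)$ of*
$$d^4(1-d)^6=2\,(d+\tfrac12)^4(\tfrac12-d)^6 .$$
*Moreover, for every table close enough to Table 1, with $B=\infty$, there is $c>0$ such that $\underline d(\mathcal U_j)-\underline d\ge c/j$ for all large $j$.*

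The root is $0.19328\ldots$. The interval $[0.2408,0.6624]$ therefore covers little more than half of the true range, and Table 1 places no upper limit on the optimal height. This supports the suggestion in [1] that a slope bound should be elicited. The last assertion shows that the order $1/j$ given by Proposition 5(i) and (iv) is exact on a set of tables of positive measure.

## 5. Auxiliary results and proofs

### 5.1. Auxiliary results

Let $N$ be the largest of the numbers $|a_k|$, $|b_k|$ and, when it is finite, $B$. Put $\kappa=2(1+N)$. Since $\int\max(t-y,0)\,\mu(dy)=\int_0^t\Phi$, we have
$$w_\alpha^\mu(t)-w_\alpha^\mu(d)=\int_d^t(\alpha-\Phi(s))\,ds. \tag{5.1}$$

**Lemma 9.** *Assume H1. Let $u\in\mathcal U^\tau$ with $\tau\le0$, let $0<\varepsilon\le1/2$ and let $\alpha\in[0,1]$. There are $p\ge2/3$ and $q\in\mathbb R$ such that*
$$T_{\varepsilon,\alpha}u:=p(u+\varepsilon w_\alpha)+q\in\mathcal U^{\tau+\kappa\varepsilon}.$$

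**Proof.** The function $w_\alpha$ is 1-Lipschitz with values in $[-1,0]$. Put $w=w_\alpha-w_\alpha(r_\flat)$ and $\delta=w(r_\sharp)$, so that $|w|\le1$ and $|\delta|\le1$. The function $\tilde u=(u+\varepsilon w)/(1+\varepsilon\delta)$ lies in $\mathcal S$ and satisfies (2.1). Also
$$\tilde u-u=\frac{\varepsilon(w-\delta u)}{1+\varepsilon\delta},\qquad \tfrac12\le1+\varepsilon\delta\le\tfrac32 .$$
This difference is at most $\kappa\varepsilon$ in absolute value at the knots. When $B<\infty$, it is also $\kappa\varepsilon$-Lipschitz. ∎

We write $D$ for the derivative operator.

**Lemma 10.** *Under H1 and H3, for every $u\in\mathcal U$ the function $u^\mu$ is continuously differentiable, and*
$$|Du^\mu(t)-Du^\mu(t')|\le\omega(|t-t'|),\qquad \|Du^\mu-Du_j^\mu\|_\infty\le\omega(1/j).$$

**Proof.** By Fubini's theorem, $u^\mu(t)=u(-1)+\int_{-1}^1\Phi(t-r)\,du(r)$. Hence
$$Du^\mu(t)=\int_{-1}^1\phi(t-r)\,du(r). \tag{5.2}$$
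The first bound follows, because $|du|$ has mass at most $V$ in case (a) and density at most $B$ in case (b). On a mesh interval $I$,
$$\int_I\phi(t-r)\,d(u-u_j)(r)=j\int_I\int_I[\phi(t-r)-\phi(t-r')]\,dr'\,du(r).$$
Sum over $I$. In case (a) the second bound is immediate. In case (b) the sum is at most $Bj\int_{|s|\le1/j}\|\phi(\cdot+s)-\phi\|_1\,ds\le\omega(1/j)$ in absolute value. ∎

**Lemma 11.** *Under H1 and H3, $|g(d)-g(d')|\le\omega(|d-d'|)$ on $[0,1)$. For $d\in G_j\setminus\{1\}$,*
$$g_j(d)-\omega_j\le g(d)\le\inf_{u\in\mathcal U_j}\sigma_u(d)\le g_j(d)+\omega_j. \tag{5.3}$$

**Proof.** The slope of $u^\mu$ between $d$ and $t$ equals
$$\int_0^1Du^\mu\big(d+\theta(t-d)\big)\,d\theta. \tag{5.4}$$
Write $t=d+\lambda(1-d)$ with $0<\lambda\le1$. For fixed $\lambda$, replacing $d$ by $d'$ moves the argument of $Du^\mu$ by at most $|d-d'|$. Apply Lemma 10, and take the supremum over $\lambda$ and the infimum over $u$. This proves the first claim.

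By Lemma 10, replacing $u$ by $u_j$ changes (5.4) by at most $\omega_j$, which gives the first inequality in (5.3). The second holds because $\mathcal U_j\subset\mathcal U$. Rounding $t$ up to $G_j$ changes (5.4) by at most $\omega_j$, which gives the third. ∎

### 5.2. Proofs

**Proof (Proposition 2).** For a table $z$ and $q\in[0,1]$, let $\rho_q(z)$ be the distance from $q$ to the set of Bayes actions, with $\rho_q(z)=2$ if the class is empty. Write $z^\tau$ for the widened table.

Each function $\tau\mapsto\rho_q(z^\tau)$ is nonincreasing. Outside a countable set of $\tau$, these functions are continuous for all rational $q$. They are 1-Lipschitz in $q$, so this continuity is uniform in $q$. The Hausdorff distance between two nonempty subsets of $[0,1]$ is the uniform distance between their distance functions. After discarding the endpoint of the half-line $\{\tau:\mathcal U^\tau\neq\emptyset\}$, we obtain the claim on stability.

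Next, $\underline d=\rho_0$ and $\overline d=1-\rho_1$. Monotone functions have a finite derivative almost everywhere, which gives the claim on regularity.

Finally, $\rho_q$ is nonincreasing in each of $-a_k$, $b_k$ and $B$. A coordinatewise monotone function on a Euclidean space is continuous almost everywhere [17], and hence Lebesgue measurable. By monotonicity, regularity can be expressed through the countably many functions $\rho_q(z^{\pm1/n})$ with $q$ rational. So the nonregular tables with a nonempty class form a measurable set. This set meets each of the parallel lines $\{z^\tau:\tau\in\mathbb R\}$ in a null set, and Fubini's theorem applies. ∎

**Proof (Proposition 3).** (i) Take $\alpha=\Phi(d)$. By (5.1) and H2, $d$ is the only maximizer of $w_\alpha^\mu$. Since $d$ also maximizes $u^\mu$, it is the only maximizer of $(u+\varepsilon w_\alpha)^\mu$ for every $\varepsilon>0$. Take $\tilde u=T_{\varepsilon,\alpha}u$ with $\varepsilon=\min(1/2,\tau/\kappa)$.

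(ii) By stability, $\bigcup_{\tau>0}A(\mathcal U^{-\tau})$ is dense in $A(\mathcal U)$. Together with (i), this proves the first claim.

Given $\eta>0$, choose finitely many unique Bayes actions that are $\eta$-dense in $A(\mathcal U)$. Let $d$ be one of them, with $M(u)=\{d\}$. As in [1], $u_j^\mu\to u^\mu$ uniformly, so every limit point of maximizers of $u_j^\mu$ equals $d$. Thus $A(\mathcal U_j)$ is $2\eta$-dense in $A(\mathcal U)$ for large $j$. It is also contained in $A(\mathcal U)$. ∎

**Proof (Proposition 4).** In both examples, $u(-1)=0$ and $u(0)=1$.

(i) Let $\mu$ be uniform, let $B=\infty$, and impose
$$u(-\tfrac12)\in[\tfrac14,\tfrac12],\qquad u(\tfrac12)\in[\tfrac12,\tfrac34],\qquad u(1)\in[0,\tfrac14].$$
These constraints can be met strictly. We have $Du^\mu(d)=u(d)-u(d-1)$, which is nonincreasing in $d$ and nonnegative on $[0,1/2]$. A unique maximizer is therefore at least $1/2$. However, some $u\in\mathcal U$ equals $1/2$ on $[-3/4,-1/2]\cup[1/4,1/2]$. For this $u$ we have $Du^\mu(1/4)=0$, so $1/4\in M(u)$.

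(ii) Fix an irrational $c\in(0,1/2)$. Take $B=8$ and impose
$$u(-\tfrac18)=u(\tfrac18)=u(\tfrac12)=0,\qquad u(\tfrac58)=u(1)=-c.$$
These constraints determine $u$ outside $J=(1/2,5/8)$. The class has a smallest member $v$, given by $v(r)=-\min(8r-4,c)$ on $J$. It has a kink at an irrational point, so it belongs to no $\mathcal U_j$.

Choose probabilities $\nu_0,\nu_1$ whose densities are $C^\infty$ on $\mathbb R$ and positive exactly on $(0,1)$, with
$$\int|y-\tfrac18|\,\nu_0(dy)\le\tfrac1{200},\qquad \int|y-\tfrac78|\,\nu_1(dy)\le\tfrac1{200}.$$
For $\mu_p=(1-p)\nu_0+p\nu_1$, the function $v^{\mu_p}$ is within $1/25$ of
$$f_p(d)=(1-p)\,v(d-\tfrac18)+p\,v(d-\tfrac78).$$
Now $f_p\le0$ on $[1/4,3/4]$, while $f_p(1/8)+f_p(7/8)=1-(1-p)c\ge1/2$. Hence $v^{\mu_p}$ has no maximizer in $[1/4,3/4]$.

The difference $\max_{[0,1/4]}v^{\mu_p}-\max_{[3/4,1]}v^{\mu_p}$ is continuous in $p$. By comparison with $f_0$ and $f_1$, it is positive at $p=0$ and negative at $p=1$. Take $\mu=\mu_p$ where it vanishes. Then $M(v)$ contains points $d_1<1/4$ and $d_2>3/4$.

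If $u\in\mathcal U$ and $u\neq v$, then $u^\mu=v^\mu$ on $[0,1/2]$. Also $u^\mu(d_2)>v^\mu(d_2)$, since $\phi(d_2-r)>0$ on $J$. Therefore $M(u)\subset(1/2,1]$. ∎

**Proof (Proposition 5).** (i) Let $d\in G_j\setminus\{1\}$. If $[d,d+1/j)$ contains a Bayes action $s$, then $g(s)\le0$, and Lemma 11 gives $g_j(d)\le2\omega_j$. Step 1 therefore never passes a Bayes action, and $\ell_j\le\underline d$ by induction.

If $h_j<1$, then (5.3) gives $u\in\mathcal U_j$ with $\sigma_u(h_j)<0$. Hence $\underline d(\mathcal U_j)\le h_j$.

(ii) The sequence $\ell_j$ increases to some $\ell\le\underline d$, and we may suppose $\ell<1$. Since $g(\ell_j)\le3\omega_j$ and $g$ is continuous, $g(\ell)\le0$. The class $\mathcal U$ is compact by the Arzelà–Ascoli theorem, and $u\mapsto\sigma_u(\ell)$ is lower semicontinuous. So $\sigma_u(\ell)\le0$ for some $u\in\mathcal U$, and $\underline d\le\ell$.

(iii) and (iv). Write $\Delta(\tau)=\underline d(\mathcal U^\tau)$. We first show that, for $s<1$,
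$$g(s)<-3\omega_j\ \Longrightarrow\ h_j\le s+1/j. \tag{5.5}$$
Indeed, $g(s)<0$ gives $s\ge\underline d\ge\ell_j$. Let $d$ be the first point of $G_j$ with $d\ge s$. Either $d=1$, or $g_j(d)\le g(s)+2\omega_j<-\omega_j$. In both cases $h_j\le d$.

*The case $\underline d>0$.* Let $\gamma>0$ be the mean of $\Phi$ on $[0,\underline d/2]$, and put $\varepsilon_j=5\omega_j/\gamma$. Take $j$ so large that $\varepsilon_j\le1/2$ and $\mathcal U^{-\kappa\varepsilon_j}\neq\emptyset$. We claim that
$$\Delta(\kappa\varepsilon_j)\le\max(\ell_j,\underline d/2),\qquad h_j\le\Delta(-\kappa\varepsilon_j)+2/j. \tag{5.6}$$

The first inequality is trivial if $\ell_j=1$. Otherwise $g(\ell_j)\le3\omega_j$, so some $u\in\mathcal U$ has $\sigma_u(\ell_j)\le4\omega_j$. Let $t>\max(\ell_j,\underline d/2)$. As $\Phi$ is nondecreasing, its mean on $[\ell_j,t]$ is at least $\gamma$. By (5.1), the slope of $(u+\varepsilon_jw_0)^\mu$ between $\ell_j$ and $t$ is at most $4\omega_j-\varepsilon_j\gamma<0$. No such $t$ is optimal for $T_{\varepsilon_j,0}u\in\mathcal U^{\kappa\varepsilon_j}$, which proves the first inequality.

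For the second, choose $u\in\mathcal U^{-\kappa\varepsilon_j}$ and $s\in M(u)$ with $s\le\Delta(-\kappa\varepsilon_j)+1/j$. We may suppose $s<1$. Since $s\ge\underline d$, we have $\Phi\ge\gamma$ on $[s,1]$. By Lemma 9 and (5.1), $\tilde u=T_{\varepsilon_j,0}u$ lies in $\mathcal U$ and
$$g(s)\le\sigma_{\tilde u}(s)\le-\tfrac23\varepsilon_j\gamma<-3\omega_j.$$
Now (5.5) proves the second inequality.

For a stable table, $\Delta(\pm\kappa\varepsilon_j)\to\underline d>\underline d/2$. So for large $j$, (5.6) gives
$$\Delta(\kappa\varepsilon_j)\le\ell_j\le\underline d\le h_j\le\Delta(-\kappa\varepsilon_j)+2/j.$$
This proves (iii) and (iv) when $\underline d>0$.

*The case $\underline d=0$.* Here $\ell_j=0$, and it remains to show that $h_j\to0$ for a stable table. Given $\eta\in(0,1/2)$, choose $\varepsilon\in(0,1/2]$, $u\in\mathcal U^{-\kappa\varepsilon}$ and $s\in M(u)$ with $s<\eta$. Since $w_0^\mu$ is strictly decreasing, $\tilde u=T_{\varepsilon,0}u\in\mathcal U$ satisfies $\tilde u^\mu(s)>\max_{[2\eta,1]}\tilde u^\mu$. For small $\lambda>0$, a maximizer $s'$ of $t\mapsto\tilde u^\mu(t)+\lambda t$ is therefore less than $2\eta$, and $g(s')\le-\lambda$. By (5.5), $\limsup h_j\le2\eta$.

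(v) Stage $j>j_0$ solves at most $j(h_j-\ell_{j/2})+1$ distinct programs. By (iv), this number is bounded. Accuracy $\varepsilon$ is reached at some $j=O(1/\varepsilon)$, that is, after $O(\log(1/\varepsilon))$ stages. ∎

**Proof (Proposition 6).** We use variables $x_l$ for $-n\le l\le n$, and $p_l,q_l$ for $-n<l\le n$. The constraints are the following:

- $x_l-x_{l-1}=p_l+q_l$;
- $p_l,q_l\ge0$ for $l\le0$, and $p_l,q_l\le0$ for $l\ge1$;
- the $x_l$, read as values at $l/n$, satisfy (2.1) and the bounds $a_k,b_k$.

Put
$$f(t)=\sum_l\Big[p_l\,\phi\Big(t-\frac{l-1}n\Big)+q_l\,\phi\Big(t-\frac ln\Big)\Big],\qquad S(t)=\int_0^1f\big(d+\theta(t-d)\big)\,d\theta .$$
Let $\hat g$ be the minimum, over the variables, of the maximum of $S$ on $\{d\}\cup(G_n\cap(d,1])$. This is a linear program of size $O(n)$. Write $e=VL_2/(8n^2)$.

Given $u\in\mathcal U$, replace $du$ on each mesh interval by masses $p_l,q_l$ at its two ends, with the same total mass and first moment. This gives a feasible point. It amounts to interpolating $r\mapsto\phi(t-r)$ linearly in (5.2), so $\|f-Du^\mu\|_\infty\le e$. By (5.4), $\hat g\le g(d)+e$.

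Conversely, take a feasible point and spread each mass uniformly over a short interval at the corresponding end of its mesh interval. This defines a function in $\mathcal S_0$ that satisfies the table. If $\mathcal S=\mathcal S_1$, take a convex combination that gives a small weight to a fixed member of $\mathcal U$. In this way $f$ is a uniform limit of functions $Du^\mu$ with $u\in\mathcal U$, and $\sum_l(|p_l|+|q_l|)\le V$. It follows that $g(d)\le\max_{[d,1]}S$ and that $DS$ is $VL_2$-Lipschitz. The function $S$ thus exceeds its linear interpolant on the test points by at most $e$. Hence $g(d)\le\hat g+e$.

Choose $n=O(\sqrt j)$ with $e\le\omega_j$. Apart from the bound on $\underline d(\mathcal U_j)$, the proof of Proposition 5 uses $g_j$ only through $|g_j-g|\le\omega_j$. In particular, $h_j<1$ still implies $g(h_j)<0$, and so $\underline d\le h_j$. ∎

**Proof (Proposition 7).** Formula (5.2) remains valid, since $\phi$ is bounded with at most two discontinuities and $du$ has no atoms. By log-concavity, the ratio $\phi(t-r)/\phi(t)$ is nonincreasing in $t\in(0,1)$ when $r<0$, and nondecreasing when $r>0$. The measure $du$ is nonnegative on $[-1,0]$ and nonpositive on $[0,1]$. Hence $Du^\mu/\phi$ is nonincreasing on $(0,1)$.

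It is in fact strictly decreasing. For $t<t'$ and $0<r<t$, the ratio is strictly larger at $t'$ than at $t$, and $du((0,t))<0$ because the mode is unique. Thus $u$ has a single Bayes action $d_u$. For $0<d<1$,
$$d_u<d\iff Du^\mu(d)<0,\qquad d_u>d\iff Du^\mu(d)>0. \tag{5.7}$$

It remains to prove that $\inf_{u\in\mathcal U}Du^\mu(d)=\underline m(d)$. Bounding (5.2) on each interval $(r_k,r_{k+1})$ shows that the infimum is at least $\underline m(d)$. Conversely, let $x\in P$. Spread each increment $x_{k+1}-x_k$ over a short subinterval of $(r_k,r_{k+1})$ on which $\phi(d-\cdot)$ is close to $c_k(d)$. A convex combination that gives a small weight to a fixed member of $\mathcal U$ makes the mode unique. The resulting $Du^\mu(d)$ is arbitrarily close to the objective of (4.2) at $x$. The argument for $\overline m$ is the same. ∎

**Proof (Proposition 8).** For the upper end, let $0<d<1$ and use $x=(0,\,0.1,\,0.6,\,1,\,0.8,\,0.6)$ in $\overline m(d)$. The first two terms are nonnegative. The coefficient of $(-0.25,0)$ is at least $\phi(d)$, that of $(0,0.5)$ is at most $\phi(d)$, and that of $(0.5,1)$ is 0. Hence $\overline m(d)\ge(0.4-0.2)\phi(d)>0$, and $\overline d=1$.

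For the lower end, let $d\in[0.19,0.2]$. The mode of $\phi$ is $0.4$, and
$$\phi(d+\tfrac12)\le\phi(0.69)<\phi(0.19)\le\phi(d)\le\phi(0.2)<\phi(0.45)\le\phi(d+\tfrac14).$$
The five coefficients $c_k(d)$ are therefore $0$, $\phi(d+\frac12)$, $\phi(d)$, $\phi(d)$ and $0$. The objective of (4.2) is
$$\phi(d+\tfrac12)(x_3-x_2)+\phi(d)(x_5-x_3).$$
For Table 1 and all nearby tables, it is smallest at $x_2=b_2$, $x_3=b_3$, $x_5=a_5$. Thus
$$\underline m(d)=(b_3-b_2)\,\phi(d+\tfrac12)-(b_3-a_5)\,\phi(d).$$
For Table 1 this equals $0.3\,[2\phi(d+\frac12)-\phi(d)]$. It is strictly decreasing on $[0.19,0.2]$, positive at $0.19$ and negative at $0.2$. Proposition 7 identifies its root with $\underline d$. For nearby tables we likewise have $\underline d\in(0.19,0.2)$ and $\underline m(\underline d)=0$.

Finally, put $\lambda=\min_{[0.1,0.3]}D\phi>0$. Let $d\in[0.19,0.3]$, $j\ge20$ and $u\in\mathcal U_j$. On each mesh interval in $[0,1/2]$, the mean of $\phi(d-\cdot)$ is at most $\phi(d)-\lambda/(2j)$. For nearby tables $u(0)-u(1/2)\ge0.1$. So (5.2) gives
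$$Du^\mu(d)\ge\underline m(d)+\frac{\lambda}{20j}.$$
By Lemma 10, $\underline m=\inf_{u\in\mathcal U}Du^\mu$ is Lipschitz with constant $L=V\|D\phi\|_\infty$. For large $j$ and $d=\underline d+\lambda/(20Lj)$, it follows that $Du^\mu(d)\ge0$ for all $u\in\mathcal U_j$. By (5.7), $\underline d(\mathcal U_j)\ge\underline d+\lambda/(20Lj)$. ∎

## 6. Discussion

The method converts a discretization error into a small change of the elicited bounds. The set of Bayes actions grows monotonically with these bounds, so such a change is harmless for almost every table. This replaces the uniqueness assumption of [1], and it gives rates without any curvature condition on the expected utility.

The results have some limits. We use two conditions that [1] does not state: the full support of $\mu$, and the closure of the shape class under addition of quantile utilities. Both hold in Example 1. The constants in Proposition 5 are not claimed to be uniform over tables. When $\underline d=0$, the lower bound is exact from the start, but we give no rate for the upper bound. Finally, the proofs rely on a scalar decision and on consequences of the form $d-Y$. Other models would require a substitute for (5.1).
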